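# Universality of subdifferentials for set-valued maps with finitely many convex selections

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the subdifferentials introduced by Durea and Strugariu for set-valued maps from $\mathbb R^n$ to $\mathbb R^m$, ordered by the nonnegative orthant, that consist of $k$ selections with convex piecewise affine components. We show that every compact semialgebraic set is a one-to-one affine image of the Fréchet subdifferential of such a map. This holds already for $m=2$, for $n=k=3$, and for $n=2$, $k=4$, the other parameters being unrestricted. Any bounds on $(n,m,k)$ that exclude these three cases make it fail. In each of the three cases, deciding whether a subgradient exists is complete for the existential theory of the reals. In our examples the Fréchet, Dini, limiting and Clarke subdifferentials coincide.

**Keywords** Set optimization · Subdifferentials of set-valued maps · Semialgebraic sets · Universality · Existential theory of the reals

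**Mathematics Subject Classification** 49J53 · 54C60 · 14P10 · 68Q17

## 1 Introduction

Set optimization compares whole values of the objective map, and it calls for differentiation objects that do the same. Durea and Strugariu [7] defined Fréchet, Dini and Clarke subdifferentials of this kind, whose elements are linear operators. They showed that these reduce to the classical constructions for real-valued functions, and they asked how far the approach can be taken. Durea and Florea [6] added a limiting subdifferential, an exact description for cone-convex maps under compactness assumptions, and calculus rules based on scalarization.

For cone-convex maps, as for real-valued functions, the Fréchet subdifferential is convex. A natural next case is that of maps with finitely many selections, for which descent methods have been designed (see [4, 10]). If the selections are convex and piecewise affine, one could expect a formula in terms of their own subdifferentials, which are polytopes.

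In this paper we show that the subdifferential of such a map can be as complicated as an arbitrary compact semialgebraic set, and we determine exactly when this happens. Let $n$ and $m$ bound the dimensions of the domain and of the image space, the latter being ordered coordinatewise, and let $k$ bound the number of selections. Then every compact semialgebraic set is a one-to-one affine image of a Fréchet subdifferential if and only if $(n,m,k)$ is coordinatewise at least one of
$$(\infty,2,\infty),\qquad (3,\infty,3),\qquad (2,\infty,4).$$
For instance, three convex vector functions of two variables never produce a circle, while three convex vector functions of three variables produce every compact semialgebraic set.

Universality theorems of this type go back to Mnëv [9]; see [11] for one in a fixed dimension. From Abrahamsen, Adamaszek and Miltzow [1, 2] we borrow the reduction of polynomial systems to additions and inversions over small ranges, as well as the idea of imposing an equation through two opposite geometric inequalities. For $m=2$ our problem becomes one about segments meeting convex sets, which is close to the study of spaces of line transversals in [5, 8]. For real-valued piecewise affine functions, Tian and So [13] proved hardness results for stationarity tests at the level of NP and co-NP. We know of no published universality or complexity result for the subdifferentials of [6, 7]. The main contributions here are the two constructions in which both $n$ and $k$ are fixed, and the obstructions that match them.

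The paper is organized as follows. The second section fixes the notation and gives a normal form for semialgebraic sets. The third section computes the subdifferential and reduces its realization to a problem about disjoint cones. Section 4 contains the three constructions. The fifth section proves that they cannot be improved and states the classification (Theorem 5.4). It also derives a complexity lower bound, shows that rational data can force subgradients of arbitrarily high algebraic degree, and treats the upper subdifferential. The last section contains some concluding remarks.

## 2 Preliminary notions and results

Let $X=\mathbb R^n$, $Y=\mathbb R^m$ and $K=\mathbb R^m_+$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$. An operator $T\in\mathcal L(X,Y)$ is identified with its rows $T_1,\dots,T_m\in X^*$. We put $e(A,B)=\sup_{a\in A}d(a,B)$ and $\operatorname{Epi}F(x)=F(x)+K$.

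A polytope is the convex hull of a nonempty finite set. For a polytope $P\subset X^*$ and $p\in X^*$, let
$$\sigma_P(u)=\max_{p'\in P}p'(u),\qquad U(p,P)=\{u\in X\mid p(u)>\sigma_P(u)\}.$$
The set $U(p,P)$ is an open convex cone without the origin, and it is empty iff $p\in P$. Strict separation gives, for a nonempty finite index set $H$,
$$\bigcap_{c\in H}U(p_c,P_c)=\emptyset\iff 0\in\operatorname{conv}\bigcup_{c\in H}(P_c-p_c).\tag{2.1}$$

For a Lipschitz map $F:X\rightrightarrows Y$ with nonempty values and for $t>0$, denote
$$\omega(x,t,u,v)=t^{-1}e\big(\operatorname{Epi}F(x+tu),\operatorname{Epi}F(x)+tv\big).$$
Items (i)–(iv) below come from [7, Sect. 5], where we understand that the steps are positive and that conditions along sequences are imposed for large indices. Item (v) comes from [6].

**Definition 2.1** An operator $T\in\mathcal L(X,Y)$ belongs to

(i) the Fréchet subdifferential $\widehat\partial F(\bar x)$ if $e(\operatorname{Epi}F(x),\operatorname{Epi}F(\bar x)+T(x-\bar x))=o(\|x-\bar x\|)$;

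(ii) the Dini subdifferential $\partial_-F(\bar x)$ if, for all $u$, $\omega(\bar x,t,u',Tu)\to0$ as $t\downarrow0$ and $u'\to u$;

(iii) the Clarke subdifferential $\partial^CF(\bar x)$ if, for all $u$, there are $(x_\nu)\to\bar x$ and $(t_\nu)\downarrow0$ with $\omega(x_\nu,t_\nu,u,Tu)\to0$;

(iv) $\partial^C_*F(\bar x)$ if, for all $u$, $\varepsilon>0$ and $(x_\nu)\to\bar x$, there is $(t_\nu)\downarrow0$ with $\omega(x_\nu,t_\nu,u,Tu)<\varepsilon$ for large $\nu$;

(v) the limiting subdifferential $\partial F(\bar x)$ if $T=\lim T_\nu$, where $T_\nu\in\widehat\partial F(x_\nu)$ and $(x_\nu)\to\bar x$.

**Lemma 2.2** *If $\widehat\partial F(\bar x)=\partial^CF(\bar x)$, then all five subdifferentials coincide at $\bar x$.*

**Proof** One has $\widehat\partial F(\bar x)=\partial_-F(\bar x)$, since $X$ is finite dimensional [7, Proposition 5.5]. Given $(x_\nu)\to\bar x$, take $(t_\nu)\downarrow0$ with $\|x_\nu-\bar x\|=o(t_\nu)$. By the Lipschitz property, $\omega(x_\nu,t_\nu,u,v)-\omega(\bar x,t_\nu,u,v)\to0$, whence $\partial_-F(\bar x)\subset\partial_*^CF(\bar x)$. Constant sequences give $\partial_*^CF(\bar x)\subset\partial^CF(\bar x)$ and $\widehat\partial F(\bar x)\subset\partial F(\bar x)$.

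Finally, for $T_\nu$ and $x_\nu$ as in (v), choose $(t_\nu)\downarrow0$ with $\omega(x_\nu,t_\nu,u,T_\nu u)<1/\nu$. Then $\omega(x_\nu,t_\nu,u,Tu)\to0$, so $\partial F(\bar x)\subset\partial^CF(\bar x)$. □

**Definition 2.3** For $n,m,k\in\{1,2,\dots,\infty\}$, the class $\mathcal F(n,m,k)$ consists of the maps
$$F:\mathbb R^{n'}\rightrightarrows\mathbb R^{m'},\qquad F(x)=\{f_1(x),\dots,f_{k'}(x)\},$$
where $n'\le n$, $m'\le m$, $k'\le k$ are finite and every component $f_{j,c}$ is a maximum of finitely many affine functions.

We say that $F$ *realizes* $S\subset\mathbb R^d$ if some affine map sends $\widehat\partial F(0)$ bijectively onto $S$. A class is *universal* if every compact semialgebraic set, in every dimension $d$, is realized by one of its members.

We use the following facts from [3, Chapter 2]. Projections of semialgebraic sets are semialgebraic. A semialgebraic set has finitely many connected components, and they are path connected. A closed semialgebraic set has the form $\{z\mid\max_i\min_jp_{ij}(z)\ge0\}$ for finitely many polynomials $p_{ij}$ [3, Theorem 2.7.2].

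**Definition 2.4** Let $0<\varepsilon\le1/10$. An *$\varepsilon$-system* in the unknowns $w_1,\dots,w_N$ consists of conditions $w_i\in\Omega_i$, where the $\Omega_i\subset[-\varepsilon,\varepsilon]$ are nonempty compact intervals and $\Omega_N=\{0\}$, and of a nonempty finite list of equations of the types
$$w_a+w_b=2w_c\qquad(a,b,c\text{ distinct}),\tag{M}$$
$$\frac1{1-w_a}+\frac1{1+w_{a+1}}=2\qquad(a+1<N).\tag{H}$$

The next lemma is a variant of the reductions in [1, 2]. We prove it in the form that we need.

**Lemma 2.5** *For every compact semialgebraic set $S\subset\mathbb R^d$ there are $N$ and a list of equations* (M), (H) *with the following property. For every $\varepsilon\in(0,1/10]$ one can choose the intervals $\Omega_i$ and $\lambda>0$ so that $w\mapsto\lambda^{-1}(w_1,\dots,w_d)$ maps the solutions of the resulting $\varepsilon$-system bijectively onto $S$.*

**Proof** Write $S=\{z\mid\max_i\min_jp_{ij}(z)\ge0\}$. Evaluate this expression step by step, with a new unknown for each constant and each intermediate result. Products reduce to squares by $2xy=(x+y)^2-x^2-y^2$, minima reduce to maxima, and
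$$z=\max\{x,y\}\iff z-x\ge0,\quad z-y\ge0,\quad (z-x)(z-y)=0.$$
We get equations of the forms $z=x+y$, $z=-x$, $z=x/2$, $z=x^2$, together with conditions that some unknowns be nonnegative or equal to given constants. Using copies, we arrange that no unknown carries two such conditions.

The first $d$ coordinates map the solution set bijectively onto $S$, and all unknowns are continuous functions of these coordinates. Hence, for some $M\ge1$, the conditions can be replaced by the requirement that each unknown lie in a nonempty compact subinterval of $[-M,M]$.

Now multiply all unknowns and intervals by $\lambda$. The linear equations are unchanged, while $z=x^2$ becomes $\lambda z=x^2$, that is,
$$(z+\lambda)^2-(z-\lambda)^2=(2x)^2.$$
We treat $\lambda$ as an unknown confined to $\{\lambda\}$. It remains to express the linear operations and the squares by (M) and (H).

Putting $w_N=0$ in a suitable position of (M) gives $-x$, $x/2$ and $2x$. Hence we also have copies, equalities and sums. Equation (H) means that $w_{a+1}=h(w_a)$, where $h(x)=x/(1-2x)$. This function is injective and satisfies $h(x)+h(-x)=2h(2x^2)$, so
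$$y=x^2\iff h(x)+h(-x)=2h(2y).$$
Fresh copies ensure the restrictions on the indices in Definition 2.4. The resulting equations do not depend on $\lambda$.

Each added unknown is uniquely determined, through a bounded number of the above operations, by quantities of modulus at most $M\lambda$. So there is an absolute constant $C\ge1$ such that its modulus is at most $CM\lambda$ whenever $CM\lambda\le1/10$. Confine the added unknowns to $[-\varepsilon,\varepsilon]$ and take $\lambda=\varepsilon/(CM)$. □

## 3 Subdifferentials of maps with finitely many selections

Let $F$ be as in Definition 2.3. Put $y_j=f_j(0)$, and let the polytope $P_{j,c}$ be the convex subdifferential of $f_{j,c}$ at $0$. Thus $f_{j,c}(x)=y_{j,c}+\sigma_{P_{j,c}}(x)$ near $0$. If $y_i\le y_j$, denote
$$E_{ij}=\{c\mid y_{i,c}=y_{j,c}\}.$$

**Proposition 3.1** (i) *One has $T\in\widehat\partial F(0)$ if and only if, for every $u\in X$ and every $j$, there is $i$ such that*
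$$y_i\le y_j\quad\text{and}\quad T_c(u)\le\sigma_{P_{j,c}}(u),\ \ \forall c\in E_{ij}.\tag{3.1}$$
*One may require $y_i$ to be a minimal point of $F(0)$.*

(ii) *If $P_{j,c}\subset P_{i,c}$ whenever $y_i\le y_j$ and $c\in E_{ij}$, then $\partial^CF(0)=\widehat\partial F(0)$.*

**Proof** Suppose that the condition in (i) holds, and apply it with $u=x$. For $x$ near $0$ we get $f_j(x)-Tx\ge y_i$. Indeed, on $E_{ij}$ this is (3.1), and for the other coordinates $y_{j,c}>y_{i,c}$. There are finitely many pairs $(i,j)$, so $F(x)\subset F(0)+Tx+K$ on a neighborhood of $0$. Hence $T\in\widehat\partial F(0)$.

Conversely, suppose that $\omega(x_\nu,t_\nu,u,Tu)\to0$, where $(x_\nu)\to0$ and $(t_\nu)\downarrow0$. Fix $j$. Along a subsequence there is a fixed $i$ with
$$f_j(x_\nu+t_\nu u)\ge f_i(x_\nu)+t_\nu Tu-o(t_\nu)\mathbf 1.$$
In the limit, $y_i\le y_j$. For $c\in E_{ij}$, sublinearity gives
$$\sigma_{P_{j,c}}(x_\nu)+t_\nu\sigma_{P_{j,c}}(u)\ge\sigma_{P_{i,c}}(x_\nu)+t_\nu T_c(u)-o(t_\nu).$$
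This implies (3.1) if $x_\nu=0$ for all $\nu$, which proves necessity in (i). It also implies (3.1) under the assumption of (ii), which proves (ii). Finally, $y_{i'}\le y_i\le y_j$ implies $E_{i'j}\subset E_{ij}$, so $y_i$ can be taken minimal. □

**Remark 3.2** Let $\mathcal H$ be the set of pairs $(j,H)$, where $H$ is a set of coordinates that meets every $E_{ij}$ with $y_i\le y_j$. The condition in (i) fails for $u$ and $j$ exactly when $(j,\{c\mid u\in U(T_c,P_{j,c})\})\in\mathcal H$. By (2.1),
$$T\in\widehat\partial F(0)\iff0\in\operatorname{conv}\bigcup_{c\in H}(P_{j,c}-T_c),\quad\forall(j,H)\in\mathcal H.\tag{3.2}$$
If $y_j$ is minimal, (3.1) for all $u$ means that $T_c\in P_{j,c}$ for all $c$. Hence $\widehat\partial F(0)$ is compact and semialgebraic. In particular, only compact semialgebraic sets can be realized, and a set realized by $F$ is homeomorphic to $\widehat\partial F(0)$.

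**Example 3.3** Consider $F:\mathbb R\rightrightarrows\mathbb R^2$ given by
$$F(x)=\{(|x|,|x|-1),\ (|x|-1,|x|),\ (x,x),\ (-x,-x)\}.$$
The first two selections impose $T\in[-1,1]^2$. The third one then imposes $\max\{T_1,T_2\}=1$, and the fourth one $\min\{T_1,T_2\}=-1$. Thus $\widehat\partial F(0)=\{(1,-1),(-1,1)\}$.

We now isolate the mechanism behind this example.

**Definition 3.4** A *scheme* on $X$ with $m$ rows and $q\ge1$ layers consists of a partition of $\{1,\dots,m\}$ into nonempty sets $I,J$, and of polytopes $R_c,P^s_c\subset X^*$ for $1\le c\le m$, $1\le s\le q$. A *solution* is an operator $T\in R_1\times\dots\times R_m$ such that
$$U(T_c,P_c^s)\cap U(T_{c'},P_{c'}^s)=\emptyset,\qquad\forall c\in I,\ \forall c'\in J,\ \forall s.\tag{3.3}$$
The scheme *encodes* $S$ if an affine map sends its solution set bijectively onto $S$.

**Proposition 3.5** *Let $\mathcal C$ be the solution set of a scheme on $\mathbb R^n$ with $m$ rows and $q$ layers. Then there are $F\in\mathcal F(n,m,3q)$ and $G\in\mathcal F(n,m+2,q+2)$ such that*
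$$\widehat\partial F(0)=\partial^CF(0)=\mathcal C,\qquad\widehat\partial G(0)=\partial^CG(0)=\mathcal C\times\{0\}\times\{0\}.$$

**Proof** Let $Q_c=\operatorname{conv}(R_c\cup P_c^1\cup\dots\cup P_c^q)$. Define $g_s,f_I,f_J:X\to\mathbb R^m$ by
$$g_{s,c}=\sigma_{P_c^s},\qquad f_{I,c}=\begin{cases}\sigma_{Q_c},&c\in I,\\ \sigma_{R_c}-1,&c\in J,\end{cases}\qquad f_{J,c}=\begin{cases}\sigma_{R_c}-1,&c\in I,\\ \sigma_{Q_c},&c\in J.\end{cases}$$
Put $b_s=(3s,-3s,0,\dots,0)$. The selections of $F$ are $b_s+g_s$, $b_s+f_I$ and $b_s+f_J$, for $1\le s\le q$. Those of $G$ are $(f_I,0,0)$, $(f_J,0,0)$ and $(g_s,s,q+1-s)$, for $1\le s\le q$.

In both maps, the only comparisons between values at $0$ of distinct selections are the following. The selection built from $g_s$ lies above one built from $f_I$, with equality exactly on $I$, and above one built from $f_J$, with equality exactly on $J$. Since $P_c^s\subset Q_c$, Proposition 3.1 (ii) applies.

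For the selections built from $f_I$ and $f_J$, conditions (3.1) together say that $T_c\in R_c$ for $c\le m$ and, in the case of $G$, that the last two rows vanish. For the selection built from $g_s$, they say that every $u$ lies outside $\bigcup_{c\in I}U(T_c,P_c^s)$ or outside $\bigcup_{c\in J}U(T_c,P_c^s)$. This is (3.3). □

## 4 Three universal constructions

In this section $S$ is a compact semialgebraic set, and the equations in $w_1,\dots,w_N$ are those given by Lemma 2.5. In each proof we choose $\varepsilon$ and build a scheme whose solutions $T$ correspond bijectively to the solutions $w$ of the $\varepsilon$-system, with $w$ an affine function of $T$. Such a scheme encodes $S$.

We start with the bicriteria case.

**Proposition 4.1** *The set $S$ is encoded by a scheme with two rows.*

**Proof** Take $\varepsilon=1/10$, $I=\{1\}$, $J=\{2\}$ and $X^*=\mathbb R\times\mathbb R^N\times\mathbb R^N$, with points $(\rho,\xi,\eta)$. Let $\Delta$ be a simplex containing $[-1,1]^N$, and put
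$$R_1=\{(1,\mathbf 1-2w,\mathbf 1)\mid w\in\Delta\},\qquad R_2=\{-(1,\mathbf 1,\mathbf 1+2w')\mid w'\in\Delta\}.$$
Let $\Sigma$ be a simplex containing $R_1\cup R_2$. In every layer we take $P_1^s=P_2^s=P^s$. By (2.1), condition (3.3) then says that the segment $[T_1,T_2]$ meets $P^s$.

Write the conditions $w_i\in\Omega_i$ and the equations (M) as linear inequalities. For each of the corresponding half-spaces $W$, take a layer with
$$P^s=\{(0,-z,-z)\mid z\in\Delta\cap W\}.$$
The only point of $[T_1,T_2]$ with $\rho=0$ is $(0,-w,-w')$. So this layer says that $w=w'\in W$.

For each equation (H), take a layer with $P^s=\Sigma\cap\{\xi_a=\eta_{a+1}=0\}$. The point $\theta T_1+(1-\theta)T_2$ belongs to it iff
$$\theta(1-2w_a)=1-\theta,\qquad\theta=(1-\theta)(1+2w_{a+1}).$$
Such a $\theta\in[0,1]$ exists iff $(1-2w_a)(1+2w_{a+1})=1$, which is (H). □

The dimension and the number of layers above grow with $S$. If more rows are allowed, both can be fixed.

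**Proposition 4.2** *The set $S$ is encoded by a scheme on $\mathbb R^3$ with one layer.*

**Proof** Identify $X$ with the space of real polynomials of degree at most two.

*The rows in $I$.* Let $I=\{1,\dots,N\}$. For $j\in I$, put $P_j=\{0\}$ and let $R_j$ be the segment of the functionals
$$T_j(u)=u(j)+w_ju'(j),\qquad w_j\in\Omega_j.$$
Since $T_j\ne0$, relation (2.1) shows that (3.3), for $j$ and a row $\tau$ with polytope $P$, means
$$(\tau+\mathbb R_+T_j)\cap P\ne\emptyset.\tag{4.1}$$

Every equation of the system can be written as
$$\sum_{i\in E}\gamma_i\frac{w_i}{T_i(g)}=0,\tag{4.2}$$
where $E$ has three elements, the $\gamma_i$ are nonzero, and $g\in X$. For (M), take $E=\{a,b,c\}$, $\gamma=(1,1,-2)$ and $g=1$. For (H), take
$$E=\{a,a+1,N\},\qquad\gamma=(1,-1,1),\qquad g(t)=(t-a)(t-a-1)+1,$$
and note that $T_a(g)=1-w_a$, $T_{a+1}(g)=1+w_{a+1}$ and $w_N=0$. In both cases, $1\le g(j)\le N^2$ and $|g'(j)|\le g(j)$ for $j\in I$. Therefore
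$$1/2\le T_j(g)\le2N^2,\qquad\forall j\in I.\tag{4.3}$$

*The rows in $J$.* Each equation receives two rows, one for $\gamma$ and one for $-\gamma$. We describe the first one. For $i\in E$, let
$$u_i(t)=(t-i)\big(2(t-i)+\operatorname{sgn}\gamma_i\big).$$
Then $u_i(t)=2(t-\zeta_i)^2-1/8$, where the three numbers $\zeta_i=i-(\operatorname{sgn}\gamma_i)/4$ are distinct. By the Vandermonde determinant, the $u_i$ form a basis of $X$. With $l=j-i$, one has $T_j(u_i)=2l^2\pm l+w_j(4l\pm1)$, the sign being that of $\gamma_i$. Since $|w_j|\le1/10$, this gives
$$T_i(u_i)=w_i\operatorname{sgn}\gamma_i,\qquad 1/2\le T_j(u_i)\le4N^2\quad(j\ne i).\tag{4.4}$$

Choose $\delta\in(0,1/(8N^2)]$ such that $|\tau(g)|\le1/2$ whenever $\tau\in X^*$ and $|\tau(u_i)|\le\delta$ for all $i\in E$. We take the same $\delta$ for all rows in $J$. It depends only on the equations, so we may set $\varepsilon=\delta/4$. The polytopes of the row are
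$$R=\Big\{\tau\ \Big|\ |\tau(u_i)|\le\delta\ (i\in E),\ \ \sum_{i\in E}|\gamma_i|\tau(u_i)=0\Big\},$$
$$P=\{p\mid p(g)=1,\ \ 0\le p(u_i)\le20N^2\ (i\in E)\}.$$
The latter is nonempty, since it contains the functional $u\mapsto u(1)/g(1)$.

*The solutions.* For $\tau\in R$, put $\beta_i=-\tau(u_i)/(1-\tau(g))$. Then $|\beta_i|\le1/(4N^2)$ and $\sum_{i\in E}|\gamma_i|\beta_i=0$. The ray in (4.1) meets the plane $\{p\mid p(g)=1\}$ at exactly one point $p_j$, and
$$p_j(u_i)=(1-\tau(g))\Big(\frac{T_j(u_i)}{T_j(g)}-\beta_i\Big).$$
By (4.3) and (4.4), this number is always at most $20N^2$, and it is nonnegative if $j\ne i$. Hence (4.1) holds for all $j\in I$ iff
$$\beta_i\le v_i:=\frac{w_i\operatorname{sgn}\gamma_i}{T_i(g)},\qquad\forall i\in E.\tag{4.5}$$
Multiplying by $|\gamma_i|$ and adding, we see that the left side of (4.2) is nonnegative. The row for $-\gamma$ gives the opposite inequality. So every solution of the scheme yields a solution of the system.

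Conversely, let $w$ solve the system. Then $\sum_{i\in E}|\gamma_i|v_i=0$, so (4.5) holds iff $\beta_i=v_i$ for all $i\in E$. Define $\varphi\in X^*$ by $\varphi(u_i)=v_i$. Since $|v_i|\le\delta/2$, we have $|\varphi(g)|\le1/4$. The equalities $\beta_i=v_i$ mean that $\tau=-(1-\tau(g))\varphi$, whose only solution is
$$\tau=-\frac{\varphi}{1-\varphi(g)}.$$
This functional belongs to $R$. Thus $w$ comes from exactly one solution of the scheme. □

In the plane, the cones $U(p,P)$ are described by intervals. We use a second layer to pass information between intervals that are far apart.

**Proposition 4.3** *The set $S$ is encoded by a scheme on $\mathbb R^2$ with two layers.*

**Proof** Take $\varepsilon=1/1000$ and label the layers by $s=\pm1$. Identify $\tau\in X^*$ with the affine function $\tau(\zeta):=\tau((\zeta,1))$.

In layer $s$, the polytope of a row will be $s[\varphi,\psi]$, where $\varphi,\psi$ are affine functions. They will be chosen so that, for every admissible value $\tau$ of the row, the slope of $s\tau$ lies strictly between their slopes and the interval
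$$\{\zeta\mid s\tau(\zeta)>\max\{\varphi(\zeta),\psi(\zeta)\}\}$$
is nonempty. The convex cone $U(\tau,s[\varphi,\psi])$ then misses $\mathbb R\times\{0\}$. Hence it consists of the positive multiples of $s(\zeta,1)$, with $\zeta$ in this interval. So (3.3) says that, in each layer, the intervals of the rows in $I$ are disjoint from those of the rows in $J$.

*The rows in $I$.* These are called registers and gates. Each has its own center $\zeta_0\in10\mathbb Z$ and local coordinate $\xi=\zeta-\zeta_0$.

The register of $w_i$ is the row $\tau=w_i\xi$, with $w_i\in\Omega_i$. In both layers, take $\varphi=1-\xi$ and $\psi=\xi-2$. Its interval in layer $s$ is
$$\frac1{1+sw_i}<\xi<\frac2{1-sw_i}.\tag{4.6}$$

For each equation (M) and each sign $r=\pm1$ there is a gate $\tau=r(\alpha\xi+\beta)$, with $|\alpha|,|\beta|\le2\varepsilon$. In layer $r$, take $\varphi=-1-\xi/2$ and $\psi=-1+\xi/4$. In layer $-r$, take $\varphi=1-\xi$ and $\psi=\xi-2$. The respective intervals are
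$$-\frac2A<\xi<\frac4B\qquad\text{and}\qquad\frac1C<\xi<\frac{2-\beta}{1+\alpha},\tag{4.7}$$
where
$$A=\frac{1+2\alpha}{1+\beta},\qquad B=\frac{1-4\alpha}{1+\beta},\qquad C=\frac{1-\alpha}{1+\beta}=\frac{A+B}2.$$
This is the classical nomogram that adds reciprocals by means of three concurrent lines. The numbers $A,B$ determine the gate through
$$\alpha=\frac{A-B}{2(2A+B)},\qquad\beta=\frac3{2A+B}-1,\tag{4.8}$$
and these values are admissible whenever $A,B\in[1-\varepsilon,1+\varepsilon]$.

All the endpoints in (4.6) and (4.7), except the last one, are called *ports*. A port has the form $\xi=\xi_0/\rho$, where $\xi_0\in\{1,2,-2,4\}$ is the displayed numerator. Call it *inner* if $\xi_0=1$, and *outer* otherwise. Define its *expansion* by
$$\chi=1-1/\rho\ \ \text{(inner port)},\qquad\chi=1/\rho-1\ \ \text{(outer port)}.$$
Let $\eta=\xi-\xi_0$ at a right endpoint and $\eta=\xi_0-\xi$ at a left endpoint. Every endpoint in (4.6) and (4.7) stays within $1/10$ of its position for $\tau=0$. Therefore the interval to which the port belongs lies in $|\xi|<5$ and has the form
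$$\eta_0<\eta<|\xi_0|\chi,\qquad\text{with }\eta_0<-1/2.\tag{4.9}$$

*The rows in $J$.* These are called wires. A wire is a constant function $\tau=\theta$, with $|\theta|\le2\varepsilon$, and it joins a port in layer $+1$ to a port in layer $-1$. In layer $s$, its functions $\varphi,\psi$ are $-\eta/|\xi_0|$ and $\eta-1/2$, where $\eta$ and $\xi_0$ refer to its port in that layer. Its interval is then
$$-s|\xi_0|\theta<\eta<1/2+s\theta.$$
This lies in the window $|\xi|<5$ of the row that owns the port, so it meets the interval of no other row in $I$. It is disjoint from (4.9) iff $\chi\le-s\theta$.

Thus a wire between ports with expansions $\chi_+$ and $\chi_-$ imposes exactly
$$\chi_-\le\theta\le-\chi_+.\tag{4.10}$$
This implies $\chi_++\chi_-\le0$, and in the case of equality it determines $\theta$. Condition (3.3) does not relate two wires, so any number of them can share a port.

*The equations.* For an equation (H), join the outer port of $w_a$ in layer $+1$ to the outer port of $w_{a+1}$ in layer $-1$. Join also the inner port of $w_a$ in layer $-1$ to the inner port of $w_{a+1}$ in layer $+1$. The two inequalities $\chi_++\chi_-\le0$ read
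$$\frac1{1-w_a}+\frac1{1+w_{a+1}}\le2,\qquad\frac1{1-w_a}+\frac1{1+w_{a+1}}\ge2.$$

For an equation (M) and a sign $r$, join the two outer ports of the gate to the inner ports of $w_a$ and $w_b$ in layer $-r$. Join its inner port to the outer port of $w_c$ in layer $r$. The three inequalities read
$$A\ge1-rw_a,\qquad B\ge1-rw_b,\qquad\frac{A+B}2\le1-rw_c.\tag{4.11}$$
They imply $r(w_a+w_b-2w_c)\ge0$, and the two signs give (M). So every solution of the scheme yields a solution of the system.

Conversely, let $w$ solve the system. Then (4.11) holds iff $A=1-rw_a$ and $B=1-rw_b$, and (4.8) gives a unique admissible value of each gate. For these values, $\chi_++\chi_-=0$ on every wire. Moreover, all ports have $|\rho-1|\le\varepsilon$, whence $|\chi|\le2\varepsilon$. So (4.10) gives a unique admissible value of each wire. □

## 5 Sharpness and consequences

We now show that the three constructions cover all the universal classes. We begin with the elementary cases.

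**Proposition 5.1** (i) *If $F\in\mathcal F(\infty,1,\infty)$ or $F\in\mathcal F(\infty,\infty,2)$, then $\widehat\partial F(0)$ is empty or a product of polytopes.*

(ii) *If $F\in\mathcal F(1,\infty,\infty)$, then $\widehat\partial F(0)$ is a finite union of boxes.*

**Proof** (i) In both cases, each $y_j$ lies above exactly one minimal point $y_i$ of $F(0)$. So the conditions of Proposition 3.1 (i) reduce to $T_c\in P_{j,c}$ for $c\in E_{ij}$.

(ii) It is enough to use $u=\pm1$ in (3.1). Hence the compact set $\widehat\partial F(0)$ is obtained by finite unions and intersections from half-spaces of the form $\{\pm T_c\le\text{const}\}$. □

For the remaining cases we use the Čech cohomology groups $\check H^p$ with integer coefficients. They are homotopy invariants, they vanish for compact subsets of $\mathbb R^d$ when $p>d$, and $\check H^p$ of the $p$-dimensional sphere is nonzero. We also need the following case of the Vietoris–Begle theorem [12, Theorem 6.9.15]: a continuous surjection between compact metric spaces, whose fibers are homeomorphic to convex subsets of Euclidean spaces, induces isomorphisms of all these groups.

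**Proposition 5.2** *If $m,k$ are finite and $F\in\mathcal F(\infty,m,k)$, then $\check H^p(\widehat\partial F(0))=0$ for all $p>km2^m$.*

**Proof** Let $Z$ be the set of pairs $(T,\theta)$, where $\theta$ assigns to each $(j,H)\in\mathcal H$ a probability vector $(\theta^{j,H}_c)_{c\in H}$ such that
$$0\in\sum_{c\in H}\theta_c^{j,H}(P_{j,c}-T_c).$$
By (3.2), the first projection of $Z$ is $\widehat\partial F(0)$, and $Z$ is compact. The displayed relations define a convex set of $\theta$ for fixed $T$, and a convex set of $T$ for fixed $\theta$. Applying the Vietoris–Begle theorem twice, we see that $\widehat\partial F(0)$ has the cohomology of the second projection of $Z$. The latter is a compact subset of a space of dimension at most $km2^m$. □

**Proposition 5.3** *If $F\in\mathcal F(2,\infty,3)$ is defined on $\mathbb R^2$, then $\check H^p(\widehat\partial F(0))=0$ for all $p\ge1$.*

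**Proof** We may suppose that $\mathcal C=\widehat\partial F(0)$ is nonempty. If each $y_j$ lies above only one minimal point, then $\mathcal C$ is convex, as in Proposition 5.1. Otherwise, after renumbering, $y_1$ and $y_2$ are distinct minimal points below $y_3$. Put $R_c=P_{1,c}\cap P_{2,c}$, $P_c=P_{3,c}$, $I=E_{13}$ and $J=E_{23}$. By Proposition 3.1,
$$\mathcal C=\Big\{T\in\prod_cR_c\ \Big|\ U(T_c,P_c)\cap U(T_{c'},P_{c'})=\emptyset,\ \forall c\in I,\ \forall c'\in J\Big\}.$$

Call $c$ *active* if $c\in I\cup J$ and $R_c\cap P_c=\emptyset$. No element of $I\cap J$ is active, since $\mathcal C\ne\emptyset$. For each inactive $c$, choose $p_c\in R_c$, with $p_c\in P_c$ if $c\in I\cup J$. In the latter case,
$$U((1-t)T_c+tp_c,P_c)\subset U(T_c,P_c),\qquad\forall t\in[0,1].$$
So $\mathcal C$ deformation retracts onto
$$\mathcal C_0=\{T\in\mathcal C\mid T_c=p_c\text{ for all inactive }c\}.$$
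If $I$ or $J$ has no active element, then $\mathcal C_0$ is convex. Suppose that both have one.

For each active $c$, strict separation of $R_c$ and $P_c$ gives a Euclidean unit vector $u_c$ that belongs to $U(p,P_c)$ for all $p\in R_c$. Thus $U(T_c,P_c)$ cuts the unit circle along an open arc $V_c(T_c)$ containing $u_c$. Since $\mathcal C\ne\emptyset$, the points $u_c$ coming from $I$ differ from those coming from $J$.

These points divide the circle into closed arcs. Let $\Gamma_1,\dots,\Gamma_r$, in counterclockwise order, be the arcs with one endpoint from $I$ and the other from $J$. Let $Z$ be the set of pairs $(T,z)\in\prod_cR_c\times\prod_l\Gamma_l$ such that $T_c=p_c$ for inactive $c$, and
$$T_c(z_l)\le\sigma_{P_c}(z_l)\qquad\text{for all active }c\text{ and all }l.$$
This inequality means that $z_l\notin V_c(T_c)$. The set $Z$ is compact and semialgebraic.

If $(T,z)\in Z$, then each $z_l$ is interior to $\Gamma_l$. Hence the $z_l$ separate the points $u_c$ of $I$ from those of $J$, and so $T\in\mathcal C_0$. Conversely, let $T\in\mathcal C_0$. An arc $V_c(T_c)$ with $c\in I$ avoids the $J$-endpoint of $\Gamma_l$ and contains a point that is not interior to $\Gamma_l$. Its intersection with $\Gamma_l$ is therefore empty or a relatively open subarc starting at the $I$-endpoint. The same holds with $I$ and $J$ interchanged, and subarcs of different kinds are disjoint. So the admissible points $z_l$ form a nonempty closed subarc of $\Gamma_l$.

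It follows that the first projection maps $Z$ onto $\mathcal C_0$, with fibers that are products of closed arcs. The second projection has convex fibers. Denoting its image by $\Theta$, we get $\check H^p(\mathcal C)\cong\check H^p(\Theta)$.

Order each $\Gamma_l$ counterclockwise. We claim that $\Theta$ is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. For each active $c$, the point $u_c$ lies between two consecutive arcs $\Gamma_l,\Gamma_{l+1}$, the indices being taken modulo $r$. One has $z\in\Theta$ iff, for every active $c$, the corresponding counterclockwise arc $(z_l,z_{l+1})$ contains $V_c(p)$ for some $p\in R_c$. Now let $z,z'\in\Theta$. The arc $(z_l\wedge z'_l,\,z_{l+1}\wedge z'_{l+1})$ contains whichever of $(z_l,z_{l+1})$ and $(z_l',z_{l+1}')$ ends first. The arc $(z_l\vee z'_l,\,z_{l+1}\vee z'_{l+1})$ contains whichever starts last. This proves the claim.

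We finish with the usual contraction of a topological lattice. The set $\Theta$ has finitely many components, all compact and path connected. Let $\Theta'$ be one of them. If $\gamma$ is a path from $z$ to $z'$ in $\Theta'$, then $z\wedge\gamma$ and $z\vee\gamma$ are paths in $\Theta$ starting at $z$. So $\Theta'$ is closed under $\wedge$ and $\vee$. By compactness, it has a greatest and a least element. If $\gamma$ is a path from the former to the latter, then $(z,t)\mapsto z\wedge\gamma(t)$ contracts $\Theta'$. Hence $\check H^p(\Theta)=0$ for $p\ge1$. □

We can now state the main result.

**Theorem 5.4** *The class $\mathcal F(n,m,k)$ is universal if and only if $(n,m,k)$ is coordinatewise at least one of the triples*
$$(\infty,2,\infty),\qquad(3,\infty,3),\qquad(2,\infty,4).\tag{5.1}$$
*In this case, every compact semialgebraic set is realized by a member of the class whose five subdifferentials coincide at $0$. In all other cases, some Euclidean sphere is not realized.*

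**Proof** For the first triple, combine Proposition 4.1 with the map $F$ of Proposition 3.5. For the other two, combine Propositions 4.2 and 4.3 with the map $G$. The five subdifferentials coincide by Lemma 2.2.

Suppose that $(n,m,k)$ is not at least any of these triples. Then one of the following cases occurs.

- One has $m=1$, $k\le2$ or $n=1$. By Proposition 5.1, every realized set is a finite union of polytopes, so the circle is not realized.
- Both $n$ and $m$ are finite. Every realized set lies in an affine subspace of dimension at most $nm$, which excludes the spheres of large dimension.
- Both $m$ and $k$ are finite. Proposition 5.2 excludes the spheres of dimension greater than $km2^m$.
- One has $(n,k)=(2,3)$. Propositions 5.1 (ii) and 5.3 exclude the circle. □

The constructions are effective, and this gives a complexity lower bound. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability over $\mathbb R$ of systems of polynomial equations and inequalities with integer coefficients. It contains NP. By [1, Theorem 7], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all unknowns in $[1/2,2]$.

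We say that $F$ has *rational data* if each component of each selection is given as the maximum of a list of affine functions with rational coefficients.

**Theorem 5.5** *In each of the three classes given by (5.1), deciding whether a map with rational data satisfies $\widehat\partial F(0)\ne\emptyset$ is $\exists\mathbb R$-complete. For each of the other four subdifferentials, the problem is $\exists\mathbb R$-hard.*

**Proof** Let $S\subset[1/2,2]^d$ be the solution set of a system as above. In the proof of Lemma 2.5, treat each equation separately. Then $N$ is linear in the size of the system and $M$ is an absolute constant. The numbers $\delta,\varepsilon,\lambda$, the centers, and the simplices $\Delta,\Sigma$ of Sect. 4 can be chosen rational and of polynomial size.

In Propositions 4.2 and 4.3, each polytope has a bounded number of defining inequalities, in dimension at most three. In Proposition 4.1, each is an affine image of a simplex cut by at most one half-space or by two hyperplanes. In all cases the vertices can be listed in polynomial time. Taking maxima over these lists gives the selections of Proposition 3.5. Each of the five subdifferentials of the resulting map is nonempty iff $S\ne\emptyset$, which proves hardness.

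For membership in $\exists\mathbb R$, only the inclusion-minimal sets $H$ are needed in (3.2), and these have at most $k$ elements. Since $m$ or $k$ is bounded, they can be listed in polynomial time. Each $P_{j,c}$ is the convex hull of the listed gradients that are active at $0$. So (3.2) becomes a polynomial system in $T$ and in the weights of the convex combinations. □

By contrast, for $m=1$ or $k\le2$ the proof of Proposition 5.1 reduces the question to linear programming.

**Corollary 5.6** *Let $\alpha$ be a real algebraic number. Each of the three classes given by (5.1) contains a map with rational data whose five subdifferentials at $0$ equal a singleton $\{T\}$, where the field generated over $\mathbb Q$ by the entries of $T$ contains $\alpha$.*

**Proof** Describe $S=\{\alpha\}$ by the minimal polynomial of $\alpha$ and a rational isolating interval. Then all the choices in Lemma 2.5, Sect. 4 and Proposition 3.5 can be made rational. This includes the affine map that sends $T$ to $\alpha$. □

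**Remark 5.7** Finite unions, intersections, products, sums, convex hulls and rational affine images preserve the class of finite unions of rational polytopes. A nonempty set in this class has a rational point. By Corollary 5.6, in the three classes none of the five subdifferentials can be computed in general from the points $f_j(0)$ and the polytopes $P_{j,c}$ by finitely many such operations. The unique subgradient need not even be expressible by radicals.

We end with the upper subdifferential of [7, Definition 5.2]. Recall that $T\in\widehat\partial^+F(0)$ iff
$$e(\operatorname{Epi}F(0)+Tx,\operatorname{Epi}F(x))=o(\|x\|).$$
For this object, affine selections are enough.

**Proposition 5.8** *For every compact semialgebraic set $S$ there are $n$ and a map $F:\mathbb R^n\rightrightarrows\mathbb R^2$, consisting of finitely many affine selections, such that an affine map sends $\widehat\partial^+F(0)$ bijectively onto $S$.*

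**Proof** Take the scheme of Proposition 4.1, with layers $P^1,\dots,P^q$. Denoting by $V(P)$ the set of vertices of $P$, consider the finite sets of operators
$$\mathcal A_0=V(R_1)\times V(R_2),\qquad\mathcal A_s=\big(V(P^s)\times V(R_2)\big)\cup\big(V(R_1)\times V(P^s)\big)\quad(1\le s\le q),$$
and put
$$F(x)=\{(s,-s)+Ax\mid0\le s\le q,\ A\in\mathcal A_s\}.$$
Then $T\in\widehat\partial^+F(0)$ iff, for all $u$ and $s$, there is $A\in\mathcal A_s$ with $Au\le Tu$. Indeed, this condition gives $F(0)+Tx\subset F(x)+K$ for all $x$. For necessity, take $x=t_\nu u$ with $(t_\nu)\downarrow0$. Along a subsequence there are fixed $s'$ and $A\in\mathcal A_{s'}$ with
$$(s,-s)+t_\nu Tu\ge(s',-s')+t_\nu Au-o(t_\nu)\mathbf 1.$$
This forces $s'=s$ and $Au\le Tu$.

Replacing $u$ by $-u$, we may write the inequality as $Tu\le Au$. For $s=0$, the condition means that $T\in R_1\times R_2$. Given this, for $s\ge1$ it means that every $u$ satisfies $T_1(u)\le\sigma_{P^s}(u)$ or $T_2(u)\le\sigma_{P^s}(u)$. So $\widehat\partial^+F(0)$ is the solution set of the scheme. □

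## 6 Concluding remarks

If $F(\bar x)+K$ is convex, then the excess in Definition 2.1 (i) is a convex function of $T$, so $\widehat\partial F(\bar x)$ is convex. Our results show that convexity of the individual selections is no substitute for this assumption. A value with three points already allows every compact semialgebraic shape. Passing to the limiting or to the Clarke subdifferential does not help, because they agree with the Fréchet one on our examples.

The classification concerns the coordinatewise order, and its negative part concerns the Fréchet subdifferential, which here equals the Dini one. We have not determined whether the limiting or the Clarke subdifferentials become universal under smaller bounds, nor what the thresholds are for other ordering cones.
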